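\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,alltt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{note}[theorem]{Note}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ra}{\Rightarrow}
\newcommand{\sse}{\subseteq}
\newcommand{\E}{\mathbb{E}}

\title{Arc Consistency for Exponentially Large Tables by Sublinearly Many
Membership Rules with Auxiliary Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt and Monfroy showed that arc consistency of an explicitly given
constraint amounts to closure under its valid membership rules. The number
of rules needed can be exponential in the number $M$ of tuples. Auxiliary
variables are known to bring it down to about one rule per entry of the
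table. We show that for large tables far fewer rules suffice.

Fix the domain size $d$. For every constraint with $n$ variables and
$M=d^{\alpha n}$ tuples we construct a list of valid membership rules, with
$O(n^2)$ auxiliary variables, such that one pass through the list enforces
arc consistency. Its length is
$n^{O(1)}M^{1-\Omega(\alpha/\log^3(2/\alpha))}$, which is sublinear in $M$
for every constant $\alpha>0$. For almost all such constraints the length
$n^{O(1)}M^{1/(1+\alpha)}$ suffices, with $O(n^3)$ auxiliary variables.

We also prove that for $d=2$ and $\alpha\le 1/6$ almost all constraints
require one-pass lists of length $\Omega(M^{1-6\alpha}/(n+k)^6)$, where $k$
is the number of auxiliary variables. So, for one-pass lists with
polynomially many auxiliary variables, the first saving in the exponent is
optimal up to the factor $\log^3(2/\alpha)$, and the second is optimal for
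$d=2$ up to a constant factor. All the bounds count rules and not the sizes
of their premises.
\end{abstract}

\section{Introduction}

\subsection{Background}

A \emph{membership rule} is an implication
\[
y_1\in S_1,\ldots,y_j\in S_j\rightarrow y\neq a .
\]
It removes $a$ from the domain of $y$ when the domain of each $y_i$ is
included in $S_i$. Apt and Monfroy \cite[Theorem 9.3]{AM} proved that a
constraint satisfaction problem (CSP) built from explicitly given constraints
is arc consistent iff it is closed under the membership rules valid for
these constraints. Arc consistency can thus be enforced by a rule-based
program derived from the tables alone.

The weak point of this characterization is the number of rules. Redundant
rules can be discarded \cite{AB}, but for some tables every sufficient set of
rules is exponentially larger than the table.

The known remedy is to add variables. Consider a table with $n$ columns and
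$M$ rows over a domain of size $d$. A variable that names the row leads to
about $nM$ rules. This is the hidden variable translation \cite{BCBW}, and in
clausal form the encoding of Bacchus \cite{Bac}. Two variables that name the
two halves of a row lead to $O(nd^{\lceil n/2\rceil})$ rules. Up to factors
polynomial in $n$ and $d$, these are the best bounds for arbitrary tables that
we know of. In particular, for $M\le d^{n/2}$ the best bound was linear in
$M$.

If propagation is not required, much more can be saved. Krapivin, Przybocki
and Subercaseaux \cite{KPS} recently showed that every Boolean table has a CNF
encoding with $O(n+\sqrt{nM})$ clauses. This raises the question of how much
can be saved when arc consistency has to be enforced.

\subsection{Overview of the Results}

We study lists of valid membership rules that enforce arc consistency in a
single pass, and call them \emph{rule programs}. The theorem of Apt and
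Monfroy provides a rule program without auxiliary variables. Fix $d$ and
write $M=d^{\alpha n}$. We prove the following.

\begin{itemize}
\item Every constraint has a rule program with $O(n^2)$ auxiliary variables
and length
\[
n^{O(1)}\,M^{1-\Omega(\alpha/\log^3(2/\alpha))}
\]
(Theorem \ref{thm:main}). This is our main result. It gives the
characterization of arc consistency with $O(M^{1-c})$ rules, for some $c>0$,
whenever $M$ is exponential in $n$.

\item Almost every constraint has a rule program with $O(n^3)$ auxiliary
variables and length $n^{O(1)}M^{1/(1+\alpha)}$ (Theorem \ref{thm:random}).
For each constant $\alpha\in(0,1)$ this is exponentially smaller than both
$M$ and $d^{n/2}$.

\item For $d=2$ and $\alpha\le1/6$, almost every constraint requires the
length $\Omega(M^{1-6\alpha}/(n+k)^6)$ from rule programs with $k$ auxiliary
variables (Theorem \ref{thm:lower}).
\end{itemize}

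Hence, with polynomially many auxiliary variables, the worst-case length of a
rule program is $M^{1-\alpha^{1+o(1)}}$ as $\alpha\rightarrow0$, up to
factors polynomial in $n$. For small $\alpha$ this is far above the
$\sqrt{M}$ that suffices without propagation.

The upper bounds rest on one device. Short fragments of tuples are shared by
many tuples, so few rules keep track of all of them. A single rule can then
discard a whole group of tuples once a fragment of each of them has been
removed. The difficulty is to choose the groups and fragments so that this
works for \emph{all} current domains. For arbitrary tables we achieve it by
reweighting the values. For the lower bound we show that a short program
would yield a short description of a small set that contains the table.

\subsection{Organization of the Paper}

Section \ref{sec:lists} defines rule programs, and Section \ref{sec:examples}
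presents the earlier bounds as examples. Section \ref{sec:groups} explains how
to remove groups of tuples. We use this for arbitrary constraints in Section
\ref{sec:arbitrary} and for almost all constraints in Section
\ref{sec:random}. The lower bound is proved in Section \ref{sec:lower}.
Section \ref{sec:related} discusses related work and the origins of the
techniques, and Section \ref{sec:conclusions} lists what remains open.

\section{Computing with Lists of Rules}
\label{sec:lists}

Throughout, $E\sse D^n$ is a constraint on the variables $x_1,\ldots,x_n$,
where $|D|=d\ge2$ and $|E|=M\ge2$. We put
\[
N:=nd,\qquad m:=\log M,\qquad \alpha:=\frac{m}{n\log d},
\]
where $\log$ is to the base 2. So $M=d^{\alpha n}$, $0<\alpha\le1$ and
$m\le N$. Implied constants are absolute unless $d$ is said to be fixed.

A \emph{value} is a pair $(y,a)$ of a variable and an element of its domain.
We identify a tuple with the set of its values. The set of the $N$ values of
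$x_1,\ldots,x_n$ is denoted by $\Omega$. We describe the current domains by
the set $K$ of removed values, called a \emph{state}.

Given a rule $y_1\in S_1,\ldots,y_j\in S_j\rightarrow y\neq a$, let $B$ be the
set of values $(y_i,c)$ with $c\notin S_i$ and let $v:=(y,a)$. We write the
rule as $B\Ra v$. Each set of values $B$ is the premise of a membership rule.
The rule is \emph{valid} for a constraint iff each tuple that contains $v$
meets $B$. \emph{Applying} it to a state adds $v$ if $B$ is included in the
state, and does nothing otherwise.

\begin{definition}
Consider a state $K\sse\Omega$.
\begin{itemize}
\item $K$ \emph{blocks} a set of tuples if it meets each of them.
\item A value $v\in\Omega$ is \emph{unsupported} in $K$ if $K$ blocks
$E_v:=\{t\in E\mid v\in t\}$.
\end{itemize}
\end{definition}

So the restriction of $E$ to the current domains is arc consistent iff all
unsupported values belong to $K$.

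\begin{definition}
\label{def:program}
\mbox{}
\begin{itemize}
\item An \emph{extension} of $E$ is a constraint on $x_1,\ldots,x_n$ and some
\emph{auxiliary} variables, with arbitrary finite domains, whose projection on
$x_1,\ldots,x_n$ is $E$.
\item A \emph{rule program} for $E$ consists of an extension of $E$ and a list
of membership rules valid for it, with the following property. For each state
$K\sse\Omega$, applying the rules once, in the listed order, removes all values
unsupported in $K$.
\item The \emph{length} of the program is the length of the list, repetitions
included. Its \emph{width} is the number of auxiliary variables.
\end{itemize}
\end{definition}

The following observations are used throughout.

\begin{note}
\label{note:basic}
\mbox{}
\begin{enumerate}
\item[(i)] Valid rules, applied from $K$ in any order and any number of times,
never remove a value of a tuple of the extension that is disjoint from $K$.
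\item[(ii)] Enlarging the initial state or shrinking the premises can only
enlarge the final state of a list.
\end{enumerate}
\end{note}
\begin{proof}
For (i), suppose that $B\Ra v$ is the first rule to remove a value of such a
tuple. By validity the tuple meets $B$, so one of its values was removed
earlier, a contradiction. Claim (ii) follows by induction along the list.
\end{proof}

Thus a rule program removes from $\Omega$ exactly the unsupported values. The
same domains of $x_1,\ldots,x_n$ result if its rules are applied in an
arbitrary order until closure. Consequently, rule programs yield a
characterization in the form given in \cite{AM}: a CSP built from predefined
constraints is arc consistent iff, for each of its constraints, the program
for the underlying predefined constraint removes no value from the current
domains of the original variables.

Rule programs also yield CNF encodings. Take a propositional variable for each
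value, state that each $x_i$ has exactly one value, and translate $B\Ra v$ into
the clause $\neg v\vee\bigvee_{u\in B}u$. Unit propagation then enforces arc
consistency, and there is one clause per rule plus $O(nd^2)$ further clauses.

In our constructions each auxiliary variable is defined by a function on a
subset $T$ of $E$, and takes a dummy value on $E\setminus T$. If the function
sends each tuple to its class $C$ in a partition of $T$, we denote the
corresponding value by $[C]$. Values of different variables are always
regarded as different.

\section{Three Examples}
\label{sec:examples}

\begin{example}
Suppose that $(x_i,a)\notin K$ is unsupported in $K$. Let $B$ be $K$ without
the values of $x_i$. Then $B\Ra(x_i,a)$ is valid for $E$. So the valid rules
for $E$ form a program of width 0. This is the theorem of Apt and Monfroy.

Programs of width 0 can be very long. Take $d=2$ and $n=3r+1$, and split
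$x_1,\ldots,x_{3r}$ into $r$ triples. For each triple let $E$ contain the tuple
with ones precisely on this triple and on $x_n$. Add all tuples with $x_n=0$
and at most a single one. Then $M=4r+1$.

Let $K$ remove the element 1 from one variable of each triple. The only
unsupported value outside $K$ is $(x_n,1)$. So the program contains a rule
$B\Ra(x_n,1)$ with $B\sse K$, and validity forces $B=K$. Hence its length is at
least $3^r=3^{(M-1)/4}$.
\end{example}

\begin{example}
Add a variable whose value on the tuple $t$ is $[t]$. List the rules
$\{u\}\Ra[t]$ for $u\in t\in E$, and then the rules
$\{[t]\mid t\in E_v\}\Ra v$ for $v\in\Omega$. This is a program of width 1 and
length $nM+N$.
\end{example}

\begin{example}
Add two variables whose values are the first and the second half of a tuple.
First remove each half that contains a removed value. Next remove each half
all of whose completions in $E$ are removed. Finally remove each $v\in\Omega$
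such that all halves containing $v$ are removed. This is a program of width 2
and length $O(nd^{\lceil n/2\rceil})$.
\end{example}

\section{Removing Groups of Tuples}
\label{sec:groups}

Put $b:=4N$.

\begin{definition}
Consider $T\sse E$.
\begin{itemize}
\item A \emph{fragment map} on $T$ is a function $\sigma$ with
$\sigma(t)\sse t$ for $t\in T$.
\item Given fragment maps $\sigma_1,\ldots,\sigma_R$ on $T$, a state
$K\sse\Omega$ is \emph{tame} for $C\sse T$ if for some $\rho$ at most $b$
tuples $t\in C$ satisfy $\sigma_\rho(t)\cap K=\emptyset$.
\end{itemize}
\end{definition}

The next lemma says that tame states can be handled by polynomially many rules
per group, whatever the size of the group.

\begin{lemma}
\label{lem:groups}
Let $T\sse E$ be partitioned into $G$ groups. Let $\sigma_1,\ldots,\sigma_R$
be fragment maps on $T$, each with at most $F$ different images. There are
$Rn+N+2$ auxiliary variables, one of which has the values $[C]$ for the groups
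$C$, and a list of $O(RN^4(F+G))$ valid rules with the following property.
Started in $K\sse\Omega$, the list removes $[C]$ whenever $K$ blocks $C$ and
is tame for $C$.
\end{lemma}
\begin{proof}
For each group $C$ and each $K$ that is tame for it fix an index $\rho$ that
shows this. Call the at most $b$ tuples $t\in C$ with
$\sigma_\rho(t)\cap K=\emptyset$ \emph{exceptional}.

Distribute the tuples of $C$ independently and uniformly among $b^2$ classes.
The exceptional tuples fall into different classes with probability more than
$1/2$. Since there are $2^N$ states, there exist $N+1$ partitions of $C$, each
into at most $b^2$ classes, such that for every tame $K$ one of them separates
the exceptional tuples.

We introduce the following variables on $T$:
\begin{itemize}
\item for $\rho\in[1..R]$ and $j\in[1..n]$, one with the value
$f_{\rho,j}(t):=\sigma_\rho(t)\cup\{(x_j,t_j)\}$;
\item for $h\in[1..N+1]$, one whose value is the class of $t$ in the $h$th
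partition of its group;
\item one whose value is the group of $t$.
\end{itemize}
The list consists of the following rules, in this order:
\begin{enumerate}
\item[(a)] $\{u\}\Ra f$, for each value $f=f_{\rho,j}(t)$ and each $u\in f$;
\item[(b)] $\{f_{\rho,j}(t)\mid t\in Z\}\Ra[Z]$, for each class $Z$ of each
partition and all $\rho,j$;
\item[(c)] $\{[Z]\mid Z\mbox{ is a class of the $h$th partition of }C\}\Ra[C]$,
for all $C,h$.
\end{enumerate}
They are valid by the definitions of the variables. Their numbers are at most
$Rn\cdot dF\cdot n$, $G(N+1)b^2Rn$ and $G(N+1)$, respectively.

Suppose that $K$ blocks $C$ and is tame for it. Take a partition that
separates the exceptional tuples, and one of its classes $Z$. If $Z$ contains
an exceptional tuple $t$, choose $j$ with $(x_j,t_j)\in K$, which is possible
as $K$ blocks $C$. Otherwise take any $j$. Then $f_{\rho,j}(t')$ meets $K$ for
all $t'\in Z$. So the rules (a) remove these values and a rule (b) removes
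$[Z]$. This holds for all classes of the partition, so a rule (c) removes
$[C]$.
\end{proof}

To establish tameness we shall use the estimate
\begin{equation}
\label{eq:tail}
4^N\cdot\frac{2^b}{b!}\le 4^N\Bigl(\frac{e}{2N}\Bigr)^{4N}
\le 4^N\Bigl(\frac e4\Bigr)^{4N}<0.9^N .
\end{equation}
Here $4^N$ bounds the number of pairs of a state and a group, as $M\le2^N$.

\section{Rule Programs for Arbitrary Constraints}
\label{sec:arbitrary}

Fix an integer $s\in[1..n]$, to be chosen later, and put
\[
L:=\Bigl\lceil\log\frac{2n}{s}\Bigr\rceil,\qquad J:=\frac{NL}{s},\qquad
\Gamma:=\exp\Bigl(\frac{s}{2J}\Bigr)=\exp\Bigl(\frac{s^2}{2NL}\Bigr).
\]
The fragments will have at most $s$ values, and the groups about $\Gamma$
tuples.

Uniformly chosen fragments need not work, since a state can meet most tuples
in very few places. We therefore give more weight to the values responsible
for this, at the price of passing to a subset of the tuples. The following
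algorithm does this for a non-empty set $T\sse E$. We write $w(X)$ for the
total weight of a set of values $X$, and call a value $u$ \emph{saturated} if
$w(u)=2^L$.

\medskip\noindent
\textsc{Reweighting} algorithm
\begin{alltt}
\(P := T\);  \(w(u) := 1\) for all \(u\in\Omega\);
WHILE there is a set \(Q\) of \(s\) unsaturated values such that
      more than \(|P|/\Gamma\) tuples \(t\in{}P\) satisfy \(w(t\cap{}Q)\le{}n/J\) DO
   \(P\) := the set of these tuples;
   double \(w(u)\) for all \(u\in{}Q\)
END
\end{alltt}

\begin{lemma}
\label{lem:part}
For each non-empty $T\sse E$ there are $P\sse T$ and $H\sse\Omega$, a partition
of $P$ into at most $\lceil|P|/\Gamma\rceil$ groups, and a fragment map
$\sigma$ on $P$ such that
\begin{enumerate}
\item[(i)] $|P|\ge e^{-s/2}|T|$;
\item[(ii)] $|t\cap H|\le s$ and $|\sigma(t)|\le s$ for all $t\in P$;
\item[(iii)] each state $K$ with $|K\setminus H|\ge s$ is tame for all the
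groups.
\end{enumerate}
\end{lemma}
\begin{proof}
Run the \textsc{Reweighting} algorithm. Each iteration doubles $s$ weights, and
each of the $N$ weights is doubled at most $L$ times. So there are at most $J$
iterations. Each of them retains more than a fraction $1/\Gamma$ of $P$, and
$\Gamma^J=e^{s/2}$. This gives (i).

A tuple has initially the weight $n$, and in an iteration that it survives its
weight grows by at most $n/J$. So finally $w(t)\le2n$ for all $t\in P$. Let $H$
be the set of saturated values. Then $|t\cap H|\le2n/2^L\le s$.

For each $t\in P$ let $\sigma(t)$ consist of $s$ values drawn from $t$ with
replacement, with probabilities proportional to their weights. Put $t$ into
one of $\lceil|P|/\Gamma\rceil$ groups, chosen uniformly. All these choices
are independent. Now (ii) holds.

Consider $K$ with $|K\setminus H|\ge s$ and take $Q\sse K\setminus H$ of size
$s$. As the loop has terminated, at most $|P|/\Gamma$ tuples of $P$ satisfy
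$w(t\cap Q)\le n/J$. For each other tuple
\[
\Pr[\sigma(t)\cap K=\emptyset]\le\Bigl(1-\frac1{2J}\Bigr)^s\le\frac1\Gamma .
\]
So the number of tuples $t$ in a given group with $\sigma(t)\cap K=\emptyset$
is a sum of independent indicator variables, and its mean is at most 2. It
reaches $b$ with probability at most $2^b/b!$. By (\ref{eq:tail}), claim (iii)
holds with positive probability. We fix such an outcome and discard the empty
groups.
\end{proof}

The states not covered by (iii) have few values outside $H$, so we can afford
a separate rule for each possibility. This brings us to the main result.

\begin{theorem}
\label{thm:main}
Let $\lambda:=\log(2N/m)$. Every constraint $E$ has a rule program of width at
most $4N^2$ and length
\[
O\Bigl(N^7\,M\,\exp\Bigl(-\frac{m^2}{4096\,N\lambda^3}\Bigr)\Bigr).
\]
For fixed $d$ this length is $n^{O(1)}M^{1-\Omega(\alpha/\log^3(2/\alpha))}$.
\end{theorem}
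\begin{proof}
For each $v\in\Omega$ we construct a list of valid rules, with its own
auxiliary variables, that removes $v$ whenever $K$ blocks $E_v$. By Note
\ref{note:basic}.ii the concatenation of these $N$ lists is a rule program. If
$E_v$ is empty, the rule $\emptyset\Ra v$ suffices, so assume that it is not.

\medskip\noindent
\emph{Construction.}
Apply Lemma \ref{lem:part} to $E_v$, delete the resulting \emph{part} $P$, and
repeat until no tuple is left. Denote by $H_P$ the set $H$ that comes with $P$.
By claim (i) the number $\pi$ of parts satisfies
\[
\pi\le e^{s/2}\ln M+1\le2Ne^{s/2}.
\]
Together the parts have $G\le M/\Gamma+\pi$ groups. Their fragment maps combine
into one fragment map on $E_v$. It has at most $F:=(eN/s)^s$ images, since $F$
bounds the number of subsets of $\Omega$ of size at most $s$.

We begin with the variables and rules of Lemma \ref{lem:groups} for $R=1$. We
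add two variables on $E_v$. For $t\in P$ their values are $[P]$ and
$h(t):=t\cap H_P$. We append the following rules, in this order:
\begin{enumerate}
\item[(d)] $\{u\}\Ra h$, for each value $h=h(t)$ and each $u\in h$;
\item[(e)] $\{[C]\mid C\mbox{ is a group of }P\}\Ra[P]$, for each part $P$;
\item[(f)] $Q\cup\{h(t)\mid t\in P,\ t\cap Q=\emptyset\}\Ra[P]$, for each part
$P$ and each $Q\sse\Omega\setminus H_P$ with $|Q|<s$;
\item[(g)] $\{[P]\mid P\mbox{ is a part}\}\Ra v$.
\end{enumerate}
A rule (f) is valid because a tuple $t\in P$ either meets $Q$ or has its value
$h(t)$ in the premise. The validity of the other rules is immediate.

\medskip\noindent
\emph{Correctness.}
Suppose that $K$ blocks $E_v$, and consider a part $P$.

\emph{Case 1.} $|K\setminus H_P|\ge s$.
Then $K$ is tame for all groups of $P$. By Lemma \ref{lem:groups} their values
are removed, and a rule (e) removes $[P]$.

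\emph{Case 2.} $|K\setminus H_P|<s$.
Put $Q:=K\setminus H_P$. Each $t\in P$ that is disjoint from $Q$ meets $K$
inside $H_P$, so a rule (d) removes $h(t)$. Hence the rule (f) for $Q$ removes
$[P]$.

So all values $[P]$ are removed, and (g) removes $v$.

\medskip\noindent
\emph{Size.}
The total width is at most $N(n+N+4)\le4N^2$. For each $v$ there are at most
$sF+\pi(F+1)+1$ rules (d)--(g). So the total length is
\begin{equation}
\label{eq:length}
O\bigl(N^5M/\Gamma+N^6(e^{3/2}N/s)^s\bigr).
\end{equation}

Now take $s:=\lceil s_0\rceil$, where $s_0:=m/(16\lambda)$. Since
$m\le n\log d$, we have $\lambda\ge\log(2d/\log d)\ge\frac12\log d$. Hence
$s_0\le n/8$, and indeed $s\in[1..n]$. Since $\lambda\ge1$,
\[
\log(e^{3/2}N/s_0)=\lambda+\log\lambda+\log(8e^{3/2})\le8\lambda .
\]
This has two consequences. First,
\[
(e^{3/2}N/s)^s\le e^{3/2}N\cdot(e^{3/2}N/s_0)^{s_0}\le e^{3/2}N\sqrt M .
\]
Second, $L\le\log(2N/s_0)\le8\lambda$, so that
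\[
\ln\Gamma\ge\frac{s_0^2}{16N\lambda}=\frac{m^2}{4096\,N\lambda^3}.
\]
The last quantity is at most $m/4096\le\ln\sqrt M$. So both terms of
(\ref{eq:length}) obey the claimed bound.

Finally, for fixed $d$ we have $m/N=\Theta(\alpha)$ and
$\lambda=O(\log(2/\alpha))$.
\end{proof}

\section{Rule Programs for Almost All Constraints}
\label{sec:random}

For a typical table no reweighting is needed, and intervals of columns can
serve as the fragments.

\begin{theorem}
\label{thm:random}
Let $E$ be chosen uniformly among the subsets of $D^n$ with $M=d^{\alpha n}$
elements. With probability at least $1-2\cdot0.9^N$ it has a rule program of
width at most $2N^3$ and length $O(N^7M^{1/(1+\alpha)})$.
\end{theorem}
\begin{proof}
Put $\gamma:=\alpha/(1+\alpha)$, $r:=\lceil\gamma n\rceil$ and
$\Gamma:=\max\{1,(M/(dN))^\gamma\}$. Let $I_1,\ldots,I_n$ be the cyclic
intervals of length $r$ in $[1..n]$. Let $\sigma_\rho(t)$ be the restriction of
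$t$ to $I_\rho$. Each of these fragment maps has at most
$F:=d^r\le dM^{1/(1+\alpha)}$ images.

List $E$ in a random order and cut the list into groups of size
$\lceil\Gamma\rceil\le2\Gamma$, the last one possibly smaller. Since
$\gamma\le1/2$ and $d\le N$, the number of groups is at most
\[
M/\Gamma+1\le NM^{1/(1+\alpha)}+1 .
\]

For a state $K$ let $\mathrm{vol}_i(K)$ be the fraction of the values of $x_i$
that are not in $K$, and let $\mathrm{vol}(K):=\prod_i\mathrm{vol}_i(K)$. We
claim that each of the following statements fails with probability at most
$0.9^N$:
\begin{enumerate}
\item[(1)] each state $K$ that blocks $E$ satisfies $\mathrm{vol}(K)\le N/M$;
\item[(2)] each state $K$ with $\mathrm{vol}(K)\le dN/M$ is tame for all groups.
\end{enumerate}

A state with $\mathrm{vol}(K)>N/M$ blocks $E$ with probability at most
$(1-N/M)^M\le e^{-N}$. So (1) fails with probability at most $(2/e)^N$.

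For (2), note that each index lies in $r$ of the intervals. So for some $\rho$
that depends only on $K$
\[
\prod_{i\in I_\rho}\mathrm{vol}_i(K)\le\mathrm{vol}(K)^{r/n}
\le\mathrm{vol}(K)^\gamma\le1/\Gamma .
\]
The tuples at $b$ given positions of the list all satisfy
$\sigma_\rho(t)\cap K=\emptyset$ with probability at most $\Gamma^{-b}$. So a
given group contains $b$ such tuples with probability at most
$(2\Gamma)^b\Gamma^{-b}/b!=2^b/b!$. The claim now follows from
(\ref{eq:tail}).

Assume (1) and (2). For each $v\in\Omega$ apply Lemma \ref{lem:groups} to
$E_v$, with $R=n$ and with the non-empty intersections of the groups with
$E_v$. Append the rule that removes $v$ when the values of all these groups
are removed.

Suppose that $v\notin K$ is unsupported in $K$. Adding to $K$ all other values
of the variable of $v$ gives a state that blocks $E$ and has volume at least
$\mathrm{vol}(K)/d$. By (1) we have $\mathrm{vol}(K)\le dN/M$. By (2) the state
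$K$ is tame for all groups, and hence for their subsets. So $v$ is removed.

The width is at most $N(n^2+N+2)\le2N^3$. The length is
$N\cdot O(nN^4\cdot NM^{1/(1+\alpha)})$.
\end{proof}

\section{A Lower Bound}
\label{sec:lower}

In this section $D=\{0,1\}$, so $\alpha=m/n$. A list of $\Lambda$ rules can
carry about $\Lambda^2$ bits, so direct counting gives no more than about
$\sqrt M$. We go further by showing that only a small part of each premise
matters.

Fix $k\ge0$ and suppose that $2n\le M\le2^{n/6}$ and $1\le\Lambda\le M$. Put
\[
\ell:=n+k,\qquad q:=2n+\Lambda,\qquad p:=\frac{2\ln(4M)}{n},
\]
\[
\delta:=\frac{1}{32\,\ell^4q^{4p}},\qquad \eta:=\frac\delta\Lambda,\qquad
g:=\Bigl\lceil\frac{\ln(1/\eta)}{\delta}\Bigr\rceil .
\]
Note that $n\ge6$ and $p\le1$.

Choose a uniformly random tuple $y\in\{0,1\}^n$. Independently, choose
$I\sse[1..n]$ by including each index independently with probability $p$. Let
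\[
K:=\{(x_i,1-y_i)\mid i\in I\}.
\]
So $K$ fixes the variables in $I$ to their values in $y$. A given tuple is
disjoint from $K$ with probability $(1-p/2)^n\le1/(4M)$. Hence $K$ blocks any
given set of $M$ tuples with probability at least $3/4$.

We use the hypercontractive inequality of Bonami \cite{Bon} (see also
\cite[Chapter 9]{OD}): for $f:\{0,1\}^n\rightarrow\mathbb{R}$ with the Fourier
coefficients $\hat f(S)$ and for $p\in[0,1]$,
\[
\sum_{S\sse[1..n]}p^{|S|}\hat f(S)^2\le\bigl(\E\,|f(y)|^{1+p}\bigr)^{2/(1+p)} .
\]

\begin{lemma}
\label{lem:hyper}
For each $Y\sse\{0,1\}^n$ and each event $W$ determined by $K$,
\[
\Pr[y\in Y\mbox{ and }W]\le\Pr[W]^{1/2}\,\Pr[y\in Y]^{1/(1+p)} .
\]
\end{lemma}
\begin{proof}
Let $f$ be the indicator function of $Y$. The conditional expectation
$\E[f(y)\mid K]$ is the part of the Fourier expansion of $f$ indexed by the
subsets of $I$. So its second moment is $\sum_Sp^{|S|}\hat f(S)^2$. The left
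side of the claim equals $\E[\mathbf 1_W\,\E[f(y)\mid K]]$. It remains to apply
the Cauchy--Schwarz inequality and then Bonami's inequality.
\end{proof}

Fix a set $V\supseteq\Omega$ with $q$ elements. By a \emph{list on $V$} we mean
a list of at most $\Lambda$ rules $B_j\Ra v_j$ with $B_j\sse V$ and
$v_j\in V$. No validity is assumed.

\begin{definition}
Consider a list $\mathcal L$ on $V$, started in the random state $K_0:=K$. Let
$K_j$ be the state after $j$ rules. Let $A_j$ be the event that
$B_j\sse K_{j-1}$ and $v_j\notin K_{j-1}$.
\begin{itemize}
\item A value $u\in V$ is \emph{admissible} for $j$ if
\[
\Pr[A_j\mbox{ and }u\notin K_{j-1}]\le\delta\Pr[A_j]+\eta .
\]
\item A \emph{certificate} for a tuple $t\in\{0,1\}^n$ is a set $X\sse V$ with
$|X|\le\ell$ and $X\cap\Omega=t$ that contains a value admissible for $j$
whenever it contains $v_j$. We denote by $U(\mathcal L)$ the set of tuples that
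have a certificate.
\item $\mathcal L$ is \emph{effective} if with probability at least $3/4$ it
empties the domain of some $x_i$.
\end{itemize}
\end{definition}

The set $U(\mathcal L)$ depends only on the list and on the fixed parameters.
The next two lemmas show that a program for $E$ can be thinned so that this
set contains $E$, and that this set is small.

\begin{lemma}
\label{lem:thin}
Suppose that $E$ has a rule program of width at most $k$ and length at most
$\Lambda$. Then there is an effective list $\mathcal L$ on $V$, all of whose
premises have at most $g$ elements, such that $E\sse U(\mathcal L)$.
\end{lemma}
\begin{proof}
After renaming we can assume that $V$ contains the conclusions of all rules of
the program. A value outside $V$ is never removed, so we delete the rules that
have one in the premise. Let $B^*_j\Ra v_j$ be the remaining rules.

We choose $B_j\sse B_j^*$ for $j=1,2,\ldots$ in turn. Start with
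$B_j=\emptyset$. As long as some $u\in B^*_j$ is not admissible for $j$, with
respect to the premises chosen so far, add it to $B_j$. Such a step is possible
only if $\Pr[A_j]>\eta$, and it multiplies $\Pr[A_j]$ by less than $1-\delta$.
So there are at most $g$ steps. Later choices do not affect admissibility for
$j$. Hence in the resulting list $\mathcal L$ all elements of $B^*_j$ are
admissible for $j$.

When $K$ blocks $E$, the program empties the domains of the variables $x_i$. By
Note \ref{note:basic}.ii so does $\mathcal L$, which is therefore effective.

Finally, extend $t\in E$ to a tuple $t'$ of the extension and put
$X:=t'\cap V$. Then $|X|\le\ell$ and $X\cap\Omega=t$. If $v_j\in X$, then by
validity $X$ meets $B_j^*$. So $X$ is a certificate for $t$.
\end{proof}

\begin{lemma}
\label{lem:small}
If a list $\mathcal L$ on $V$ is effective, then $|U(\mathcal L)|\le2^{n-1}$.
\end{lemma}
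\begin{proof}
For $v,u\in V$ let $W(v,u)$ be the event that $A_j$ holds and
$u\notin K_{j-1}$ for some $j$ such that $v_j=v$ and $u$ is admissible for $j$.
The events $A_j$ with $v_j=v$ are disjoint, so
\[
\Pr[W(v,u)]\le\delta+\Lambda\eta=2\delta .
\]

For each $t\in U(\mathcal L)$ fix a certificate and enumerate it, with
repetitions if necessary, as $X_1(t),\ldots,X_\ell(t)$.

Suppose that $y\in U(\mathcal L)$ and that the list empties the domain of some
$x_i$. The certificate of $y$ is disjoint from $K$, but its element
$(x_i,y_i)$ is eventually removed. Let the $j$th rule be the first one to
remove an element of the certificate. Then $A_j$ holds, and the certificate
contains a value admissible for $j$ that is not in $K_{j-1}$. So the event
$W(X_a(y),X_c(y))$ holds for some $a,c\in[1..\ell]$.

For fixed $a$ and $c$, partition $U(\mathcal L)$ into at most $q^2$ sets $Y$
according to the pair $(X_a(t),X_c(t))$. By Lemma \ref{lem:hyper} and
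concavity, the probability that $y\in U(\mathcal L)$ and $W(X_a(y),X_c(y))$
holds is at most
\[
\sqrt{2\delta}\,\sum_Y\Pr[y\in Y]^{1/(1+p)}
\le\sqrt{2\delta}\,(q^2)^{p/(1+p)}\le\sqrt{2\delta}\,q^{2p}=\frac1{4\ell^2}.
\]
Summing over $a$ and $c$, and adding the probability that no domain is emptied,
we get $\Pr[y\in U(\mathcal L)]\le\frac14+\frac14$.
\end{proof}

\begin{theorem}
\label{thm:lower}
There is a constant $c>0$ with the following property. Let $k\ge0$ and
$M=2^{\alpha n}\ge2$ with $\alpha\le1/6$. Among the constraints
$E\sse\{0,1\}^n$ with $M$ tuples, at most a fraction $2^{-M/2}$ have a rule
program of width at most $k$ and length at most
\[
c\,M^{1-6\alpha}/(n+k)^6 .
\]
\end{theorem}
\begin{proof}
Take $c\le1$ and let $\Lambda$ be the integer part of the displayed number. The
empty list is not a program for $E$, so we can assume $\Lambda\ge1$. Then
$2n\le\ell^6\le M$ and $\Lambda\le M$, so the above lemmas apply.

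We have $q\le4M$. Since $m\le n/6$ and $n\ge6$,
\[
q^{4p}\le2^{8(\ln2)(m+2)^2/n}\le2^{6m^2/n+8}=2^8M^{6\alpha}.
\]
Hence $1/\delta=O(\ell^4M^{6\alpha})$, $\ln(1/\eta)=O(\ell)$ and
$g=O(\ell^5M^{6\alpha})$. The number of lists on $V$ with premises of size at
most $g$ is at most
\[
(q+1)^{(g+1)\Lambda}=2^{O(\ell^6M^{6\alpha}\Lambda)} ,
\]
and this is at most $2^{M/2}$ if $c$ is small enough.

By Lemma \ref{lem:small}, for each effective list $\mathcal L$ at most a
fraction $2^{-M}$ of the constraints are included in $U(\mathcal L)$. The claim
follows by Lemma \ref{lem:thin}.
\end{proof}

We can now compare the bounds.

\begin{corollary}
\label{cor:tight}
Fix $d\ge2$ and a polynomial $k(n)\ge4(nd)^2$. For
$2\le M=d^{\alpha n}\le2^{n/6}$ let $\Lambda(n,M)$ be the least number such that
each constraint $E\sse D^n$ with $M$ tuples has a rule program of width at most
$k(n)$ and length at most $\Lambda(n,M)$. Then
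\[
n^{-O(1)}\,M^{1-O(\alpha)}\;\le\;\Lambda(n,M)\;\le\;
n^{O(1)}\,M^{1-\Omega(\alpha/\log^3(2/\alpha))}.
\]
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{thm:main}. For the lower bound, regard a
constraint excluded by Theorem \ref{thm:lower} as a constraint over
$D\supseteq\{0,1\}$. A program over $D$ yields a program over $\{0,1\}$: delete
the values $(x_i,a)$ with $a\notin\{0,1\}$ from all premises, and drop the
rules that remove them.
\end{proof}

So in this setting only a factor polynomial in $n$ can be saved over one rule
per tuple when $\log M=O(\sqrt{n\log n})$. A superpolynomial factor can be
saved for all tables when $\log M\ge\sqrt n\log^3n$.

\section{Related Work}
\label{sec:related}

\subsection{Rules and Encodings for Arc Consistency}

Apt and Brand \cite{AB} showed how to schedule membership rules and how to
discard redundant ones. The first example of Section \ref{sec:examples} limits
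what can be gained in this way. It is an adaptation of the familiar examples of
large implication bases, see \cite{Kuz}.

The second example is essentially the encoding of Bacchus \cite{Bac}. Encodings
based on decision diagrams \cite{AGMS} or on decomposable negation normal forms
\cite{KS} profit from regularities of the table, and their size is governed by
the size of the compiled form. Theorem \ref{thm:main} requires no regularity.
The splitting into halves in the third example is a standard device, used for
circuits with unbounded fan-in in \cite{Dan}.

Krapivin, Przybocki and Subercaseaux \cite{KPS} determined the worst-case number
of clauses in a CNF encoding of a Boolean table with $M\le2^{n-1}$ tuples to be
$\Theta(n+\sqrt{M(n-\log M)})$. They too trade the number of clauses for their
width, by letting one clause speak about many tuples, and they obtain encodings
from data structures. Their bound concerns encodings with no requirement on
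propagation. For $\alpha<1/12$ Theorem \ref{thm:lower} shows that it cannot be
matched by rule programs of polynomial width.

\subsection{Partial Match and Monotone Circuits}

Deciding whether a state blocks a Boolean table is the partial match problem.
Data structures for it with a sublinear query time were given in
\cite{CIP,Cha,AJW}, and savings in the exponent of the order of $\alpha$, up to
logarithmic factors, appear in \cite{Cha,AJW}. A query time bounds the work for
one state, whereas one list of rules has to serve all states. So these results
do not directly bound the length of a program.

Our constructions use several known tools. Comparing tuples on sampled
coordinates comes from locality-sensitive hashing \cite{IM}. The partitions in
Lemma \ref{lem:groups} form a perfect hash family \cite{FK}. The doubling of
weights follows the iterative reweighting method of Clarkson \cite{Cla}.

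Bessiere, Katsirelos, Narodytska and Walsh \cite{BKNW} related clausal
decompositions of propagators to monotone circuits. In these terms the length
of a rule program essentially counts the binary conjunctions of a monotone
circuit. Replacing each gate by a simpler one, as in Lemma \ref{lem:thin}, is
in the spirit of Razborov's method of approximations \cite{Raz}. We combine it
with counting, and we depend on the fact that each tuple uses only $n+k$
values. Hypercontractivity has long been used in lower bounds for near neighbor
search and partial match, see, e.g., \cite{PTW}.

\section{Conclusions}
\label{sec:conclusions}

We showed that, with polynomially many auxiliary variables, the
characterization of arc consistency by membership rules can be achieved with
sublinearly many rules for every exponentially large table over a fixed domain.
For one-pass programs of polynomial width the saving in the exponent is optimal
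up to a factor $O(\log^3(2/\alpha))$.

These results concern the number of rules. The premises are long, so the
programs are not smaller than the tables when measured in symbols. Moreover, a
direct implementation of the \textsc{Reweighting} algorithm searches through
exponentially many sets. We make no claim about running times in practice.

Three questions remain open. The first is whether the logarithmic factor in
Corollary \ref{cor:tight} can be removed. The second is whether $1/(1+\alpha)$
is the exact exponent for almost all constraints. The third concerns the scope
of the lower bound. It applies to a set of rules that reaches closure in
polynomially many passes, since the passes can be written out as one list. We
do not know whether it persists when exponentially many passes or auxiliary
variables are allowed.

\begin{thebibliography}{99}

\bibitem{AGMS}
I.~Ab\'{\i}o, G.~Gange, V.~Mayer-Eichberger and P.~J. Stuckey.
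On CNF encodings of decision diagrams. In \emph{Proc. CPAIOR}, 2016.

\bibitem{AJW}
A.~Andoni, S.~Jiang and O.~Weinstein.
A framework for building data structures from communication protocols.
arXiv:2506.20761, 2025.

\bibitem{AB}
K.~R. Apt and S.~Brand.
Schedulers and redundancy for a class of constraint propagation rules.
\emph{Theory and Practice of Logic Programming} 5, 2005.

\bibitem{AM}
K.~R. Apt and E.~Monfroy.
Constraint programming viewed as rule-based programming.
\emph{Theory and Practice of Logic Programming} 1, 2001. arXiv:cs/0003076.

\bibitem{Bac}
F.~Bacchus. GAC via unit propagation. In \emph{Proc. CP}, 2007.

\bibitem{BCBW}
F.~Bacchus, X.~Chen, P.~van Beek and T.~Walsh.
Binary vs.\ non-binary constraints. \emph{Artificial Intelligence} 140, 2002.

\bibitem{BKNW}
C.~Bessiere, G.~Katsirelos, N.~Narodytska and T.~Walsh.
Circuit complexity and decompositions of global constraints.
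In \emph{Proc. IJCAI}, 2009. arXiv:0905.3757.

\bibitem{Bon}
A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$.
\emph{Annales de l'Institut Fourier} 20, 1970.

\bibitem{Cha}
T.~M. Chan. Orthogonal range searching in moderate dimensions: k-d trees and
range trees strike back. \emph{Discrete \& Computational Geometry} 61, 2019.

\bibitem{CIP}
M.~Charikar, P.~Indyk and R.~Panigrahy.
New algorithms for subset query, partial match, orthogonal range searching,
and related problems. In \emph{Proc. ICALP}, 2002.

\bibitem{Cla}
K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when
the dimension is small. \emph{Journal of the ACM} 42, 1995.

\bibitem{Dan}
V.~Dan\v{c}\'{\i}k. Complexity of Boolean functions over bases with unbounded
fan-in gates. \emph{Information Processing Letters} 57, 1996.

\bibitem{FK}
M.~L. Fredman and J.~Koml\'os.
On the size of separating systems and families of perfect hash functions.
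\emph{SIAM Journal on Algebraic and Discrete Methods} 5, 1984.

\bibitem{IM}
P.~Indyk and R.~Motwani. Approximate nearest neighbors: towards removing the
curse of dimensionality. In \emph{Proc. STOC}, 1998.

\bibitem{KPS}
A.~Krapivin, B.~Przybocki and B.~Subercaseaux.
The CNF encoding complexity of Boolean functions. arXiv:2611.05614, 2026.

\bibitem{KS}
P.~Ku\v{c}era and P.~Savick\'y.
Propagation complete encodings of smooth DNNF theories.
\emph{Constraints} 27, 2022.

\bibitem{Kuz}
S.~O. Kuznetsov. On the intractability of computing the Duquenne--Guigues base.
\emph{Journal of Universal Computer Science} 10, 2004.

\bibitem{OD}
R.~O'Donnell. \emph{Analysis of Boolean Functions}.
Cambridge University Press, 2014.

\bibitem{PTW}
R.~Panigrahy, K.~Talwar and U.~Wieder.
A geometric approach to lower bounds for approximate near-neighbor search and
partial match. In \emph{Proc. FOCS}, 2008.

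\bibitem{Raz}
A.~A. Razborov. Lower bounds on the monotone complexity of some Boolean
functions. \emph{Doklady Akademii Nauk SSSR} 281, 1985.

\end{thebibliography}

\end{document}
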